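# HOW MANY DIMENSIONS DOES DIMENSION-REDUCTION-BASED IMPUTATION NEED? A DICHOTOMY FOR ELLIPTICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dimension-reduction-based imputation replaces the $q$ always-observed variables, response included, by a few linear combinations before it smooths the first two moments of a missing predictor. We ask whether a small structural dimension $d$ of the regression makes this possible. We assume elliptical predictors with a positive density and finite variances, a positive conditional density for the response, and a rank condition linking the observed predictors to the $d$ indices. The link is otherwise arbitrary. For normal predictors, $d+2$ combinations suffice for a predictor and its square, and $d+3$ for a product; these bounds are sharp. For every non-normal law and every link, one of the first two moments of each missing predictor needs at least $q-d-1$ combinations. For multivariate $t$ predictors, the first moment is either linear or needs all $q$. For normal scale mixtures with a mixing density, we obtain the exact leading term of the loss from keeping $r$ combinations, as $r\to\infty$. A single quadratic statistic restores a low-dimensional reduction in all these cases.

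*Key words and phrases:* Central mean subspace, characterization of normality, elliptical distribution, imputation, missing predictors, sufficient dimension reduction.

## 1. Introduction

Let $Y$ be a real response and $\mathbf X$ a vector of $p$ predictors. Sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $B$ with $Y\perp\!\!\!\perp\mathbf X\mid B^T\mathbf X$. The smallest possible column space of $B$ is the central subspace $\mathcal S_{Y|\mathbf X}$, and $d$ is the structural dimension. Sliced inverse regression (SIR; Li (1991)) and its relatives rest on a linearity condition, which holds for every $B$ exactly when $\mathbf X$ is elliptical (Eaton (1986)). Elliptical predictors are thus the natural setting for these methods.

Several authors have adapted SDR to missing predictors. Li and Lu (2008) used augmented inverse probability weighting, Zhu, Wang and Zhu (2012) used imputation, and Kim and Shin (2026) used shrinkage of available-case moments. When missingness depends on the observed predictors as well as the response, the first two approaches require parametric working models. Yang and Wang (2019) proposed to avoid such models by a second round of dimension reduction.

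To describe their idea, split $\mathbf X$ into $\mathbf X_{mis}=(X_1,\ldots,X_{p_1})^T$ and an always-observed part $\mathbf X_{obs}$. Put $\mathbf V=(\mathbf X_{obs}^T,Y)^T\in R^q$, and let $\boldsymbol\delta$ collect the indicators that $X_1,\ldots,X_{p_1}$ are observed. The predictors are missing at random if

$$\boldsymbol\delta\perp\!\!\!\perp\mathbf X_{mis}\mid\mathbf V.\tag{1.1}$$

Their method imputes $X_k$, $X_k^2$, and $X_kX_l$ by kernel regression on the projections of $\mathbf V$ onto the central mean subspaces (Cook and Li (2002))

$$\mathcal S_k=\mathcal S_{E(X_k|\mathbf V)},\qquad \widetilde{\mathcal S}_k=\mathcal S_{E(X_k^2|\mathbf V)},\qquad \mathcal S_{kl}=\mathcal S_{E(X_kX_l|\mathbf V)}\quad(k\ne l).$$

Denote their dimensions by $r_k$, $\tilde r_k$, and $r_{kl}$. Yang and Wang (2019, Remark 1) caution that performance may suffer when these exceed three, and point to applications in which structural dimensions are small. However, these dimensions cannot be assumed freely, because the law of $\mathbf X$ and the regression of interest already determine them. This raises two questions:

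- does a small $d$ make $r_k$, $\tilde r_k$, and $r_{kl}$ small; and
- if it does not, how much is lost by using a low-dimensional reduction anyway?

Under Conditions 1–3 below, the first answer depends on whether $\mathbf X$ is normal. If it is, all three dimensions are at most $d+3$. If it is not, then $\max(r_k,\tilde r_k)\ge q-d-1$, whatever the link. We answer the second question for the first moment and normal scale mixtures with a mixing density.

Two earlier results are closest to ours. Kelker (1970) showed that an elliptical law with constant conditional variance is normal; see also Cambanis, Huang and Simons (1981). That result conditions on predictors alone. Bura and Forzani (2015) showed that when $\mathbf X\mid Y$ is elliptical with a common scatter matrix, a nontrivial linear sufficient reduction exists only in the normal case, and they supplied a nonlinear one. Their result concerns the whole conditional distribution. In our problem, conditioning on $Y$ multiplies an elliptical density by an arbitrary likelihood. The resulting law is generally not elliptical, and only two of its moments are constrained. The main task is to show that no likelihood can cancel the effect of non-normality on both moments. The theme that an analysis model constrains the imputation model is familiar from parametric multiple imputation (Bartlett et al. (2015)).

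Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. All proofs are in the Appendices.

## 2. Dimensions of the Imputation Subspaces

### 2.1. Conditions and coordinates

**Condition 1.** $\mathbf X$ has finite second moments, and $\mathbf X-E\mathbf X$ has density $|\Sigma|^{-1/2}h(x^T\Sigma^{-1}x)$, where $h>0$ on $(0,\infty)$.

**Condition 2.** $B$ is a basis of $\mathcal S_{Y|\mathbf X}$, with $d\ge1$. For almost every value $u$ of $U=B^T(\mathbf X-E\mathbf X)$, the response has a conditional Lebesgue density $f(y|u)$ that is positive on $R$.

**Condition 3.** $\mathrm{cov}(\mathbf X_{obs},U)$ has rank $d$, and $m=q-d-1\ge1$.

Neither $h$ nor $f$ is assumed to be continuous. Positivity gives $\mathbf V$ the support $R^q$, as in Proposition 1 of Yang and Wang (2019), and ensures that the central mean subspaces exist. When $m\geq1$, the rank requirement holds for almost every $B$.

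Let $W$ be the standardized $\mathbf X_{obs}$, and let $Z$ be the standardized residual from the linear regression of $\mathbf X_{mis}$ on $\mathbf X_{obs}$. Then $(Z,W)$ is spherical with generator $h$, and $U=C^TW+LZ$ for some matrices $C$ and $L$. By Condition 3, we may choose the basis $B$ so that $C^TC=I_d$. Put $T=C^TW$, let $N\in R^m$ hold the remaining orthonormal coordinates of $W$, and put $Q=|N|^2$. We identify $\mathbf V$ with $(T,N,Y)$, which does not affect dimensions or inclusions. Now

$$U=T+LZ,\qquad X_k=EX_k+\alpha_k^TT+\eta_k^TN+\zeta_k,\qquad \zeta_k=b_k^TZ,\tag{2.1}$$

where $b_k\ne0$. Finally, set $w_k=Lb_k$.

The vector $w_k$ is proportional to the partial covariance of $U$ and $X_k$ given $\mathbf X_{obs}$. The vector $\eta_k$ is the part of the linear regression of $X_k$ on $\mathbf X_{obs}$ that $T$ does not capture. Both are nonzero for almost every $(\Sigma,B)$.

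**Proposition 1.** *Under Conditions 1–3 and (1.1), $Z\perp\!\!\!\perp(\mathbf V,\boldsymbol\delta)\mid(T,Q,Y)$. In particular, there are functions $\mu_k$ and $\tau_{kl}$ of $d+2$ arguments such that*

$$E(X_k|\mathbf V)=EX_k+\alpha_k^TT+\eta_k^TN+\mu_k(T,Q,Y),\qquad \mathrm{cov}(X_k,X_l|\mathbf V)=\tau_{kl}(T,Q,Y).$$

*If $w_k=0$, then $\mu_k=0$ and $r_k\le1$.*

Here $|T|^2+Q$ is the squared Mahalanobis distance of $\mathbf X_{obs}$. A nonlinear reduction therefore always exists, much as in Bura and Forzani (2015). The question for linear reductions is when $Q$ can be dropped.

### 2.2. Normal predictors

**Theorem 1.** *Let Conditions 1–3 hold, with $\mathbf X$ normal.*

*(i) We have $\mathcal S_k=\mathcal S_{X_k|\mathbf V}$, $\widetilde{\mathcal S}_k\subseteq\mathcal S_k$, and $\mathcal S_{kl}\subseteq\mathcal S_k+\mathcal S_l$. The first inclusion is an equality if $\eta_k\ne0$, and the second is an equality if $\eta_k$ and $\eta_l$ are linearly independent. Moreover,*

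$$\tilde r_k\le r_k\le d+2,\qquad r_{kl}\le d+1+\mathrm{rank}(\eta_k,\eta_l)\le d+3.$$

*In (ii) and (iii), assume also that $w_k\ne0$ and $\eta_k\ne0$.*

*(ii) Fix $\Sigma$ and $B$. Metrize the densities $f$ satisfying Condition 2 by the total variation distance between the laws of $(\mathbf X,Y)$. Then $r_k=d+2$ on an open dense set. Whenever $r_k=d+2$, we have $\tilde r_k=d+2$, and $r_{kl}=d+3$ for each $l$ such that $\eta_k$ and $\eta_l$ are linearly independent.*

*(iii) $r_k=1$ if and only if $Y\mid\mathbf X$ follows a homoscedastic normal linear model. If $d=1$ and $Y=\phi(U)+\sigma\varepsilon$, with $\varepsilon$ standard normal and independent of $\mathbf X$, then $r_k=3$ for every continuously differentiable $\phi$ that is not affine.*

**Remark 1.** By part (i), the $p_1$ first-moment subspaces supply valid reductions for all $p_1(p_1+3)/2$ imputations. The proof uses Tweedie's formula (Efron (2011)) and its higher-order versions (Hatsell and Nolte (1971); Dytso, Poor and Shamai (2021)). The observed index $T$ plays the role of a noisy measurement of $U$.

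### 2.3. Non-normal predictors

The following is our main result.

**Theorem 2.** *Let Conditions 1–3 hold, with $\mathbf X$ not normal. Then, for every $k\le p_1$:*

*(i) $\max(r_k,\tilde r_k)\ge q-d-1$.*

*(ii) Suppose further that $h$ is continuously differentiable and nonincreasing, and that $h'(s)/h(s)$ has a limit in $[-\infty,0]$ as $s\to\infty$. Then $\mathcal S_k+\widetilde{\mathcal S}_k\supseteq R^{q-1}\times\{0\}$.*

Part (ii) says that the two reductions together must retain all of $\mathbf X_{obs}$. Its extra assumptions hold for the power exponential family. They also hold for all normal scale mixtures, whose generators are smooth, decreasing, and log-convex.

Theorems 1 and 2 combine to characterize normality.

**Corollary 1.** *Let Conditions 1–3 hold, with $q\ge2d+4$, and fix any $k\le p_1$. Then $\mathbf X$ is normal if and only if $\max(r_k,\tilde r_k)\le d+2$.*

The second moment cannot be omitted from Theorem 2, since $r_k\le1$ when $w_k=0$. In the following class, that is the only exception.

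**Condition 4.** $\mathbf X=E\mathbf X+R^{1/2}\Sigma^{1/2}\mathbf G$, where $\mathbf G$ is standard normal, and $R>0$ is independent of $\mathbf G$ and has a Lebesgue density and a finite mean.

We take $Y\perp\!\!\!\perp R\mid\mathbf X$, which does not restrict the law of $(\mathbf X,Y)$.

**Theorem 3.** *Under Conditions 1–4, $w_k\ne0$ implies $r_k\ge q-d-1$. If also $s^{1/2}h'(s)/h(s)\to0$ as $s\to\infty$, then $r_k=q$. In particular, for multivariate $t$ predictors with more than two degrees of freedom, $r_k\le1$ when $w_k=0$, and $r_k=q$ otherwise.*

### 2.4. The cost of a low-dimensional reduction

A large exact dimension would matter little if a few directions gave an excellent approximation. To examine this, define

$$\Delta(r)=\inf_{\mathrm{rank}(\Gamma)\le r}E\{E(X_k|\mathbf V)-E(X_k|\Gamma^T\mathbf V)\}^2.$$

For a propensity $\pi(\mathbf V)=P(\delta_k=1|\mathbf V)$, the imputation estimator of $EX_k$ based on $\Gamma$ has population bias

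$$\mathrm{bias}(\Gamma,\pi)=E\{\delta_kX_k+(1-\delta_k)E(X_k|\Gamma^T\mathbf V,\delta_k=1)\}-EX_k.$$

Under Condition 4, put

$$\psi(\rho,t,y)=\frac{\int b_k^Tz\,f(y|t+Lz)e^{-|z|^2/(2\rho)}dz}{\int f(y|t+Lz)e^{-|z|^2/(2\rho)}dz},\qquad K=2E\{R\,\partial_\rho\psi(R,T,Y)\}^2.$$

**Theorem 4.** *Assume Conditions 1–4, (1.1), and $w_k\ne0$. Keep $p_1,d,L,b_k,f$, and the law of $R$ fixed, while $q$, $\alpha_k$, and $\eta_k$ may vary. Then $0<K<\infty$, and the following hold.*

*(i) As $r\to\infty$, uniformly in $q\ge r$, $\alpha_k$, and $\eta_k$,*

$$\Delta(r)=K\Big(\frac1r-\frac1q\Big)+o\Big(\frac1r\Big).$$

*(ii) If $r\to\infty$ and $r/q\to0$, then*

$$\inf_{\mathrm{rank}(\Gamma)\le r}\ \sup_{1/4\le\pi\le3/4}|\mathrm{bias}(\Gamma,\pi)|\asymp r^{-1/2}.$$

The imputation depends on the latent scale $R$, and $r$ linear combinations give only about $r$ observations on that scale. This explains the slow decay. Many predictors make the linearity condition more plausible (Hall and Li (1993)), but they do not remove this loss.

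## 3. Examples

**(i) A single-index regression.** Let $\mathbf X$ be normal and $Y=\phi(\beta^T\mathbf X)+\sigma\varepsilon$, as in Theorem 1(iii), with $\phi$ not affine. Suppose that Condition 3 holds, $w_k\ne0$, and $\eta_k,\eta_l$ are linearly independent. Then

$$r_k=\tilde r_k=3,\qquad r_{kl}=4.$$

Thus the guideline of at most three dimensions is exceeded even with normal predictors and $d=1$.

**(ii) The simulation designs of Yang and Wang (2019).** These have $p=15$, $d=2$, $\Sigma_{ij}=0.3^{|i-j|}$, and $p_1=3,5,10$, so that $q=13,11,6$.

The linear regression of each missing predictor on $\mathbf X_{obs}$ is a positive multiple of $X_{p_1+1}$. The two index vectors remain linearly independent when restricted to coordinates $p_1+2,\ldots,15$. Hence Condition 3 holds, and the $\eta_k$ are nonzero and parallel. The partial covariances $0.3^{|k-l|}-0.3^{2p_1+2-k-l}$ among the missing predictors are positive. The first index has nonnegative coefficients on $\mathbf X_{mis}$, not all zero, so every $w_k$ is nonzero.

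With the normal predictors used there, Theorem 1 bounds all imputation dimensions by four. With $t$ predictors having the same scatter matrix, and any finite number of degrees of freedom above two, Theorem 3 gives $r_k=13,11,6$, respectively. This holds for all three of their regression models and every missing predictor.

## 4. Concluding Remarks

The asymptotic theory of Yang and Wang (2019) treats the imputation dimensions as given. Our results determine when they can be small. Under Conditions 1–3, with $q$ large relative to $d$, assuming that they are small amounts to assuming normal predictors.

Proposition 1 suggests a remedy for other elliptical laws: remove the linear regression on $\mathbf X_{obs}$, and smooth the residuals and their products on $(T,Q,Y)$. One kernel of dimension $d+2$ then serves for every moment.

Our results are at the population level. We have not developed estimation theory for that remedy. Theorem 4(ii) concerns the imputed mean, which is an input to SIR, rather than the final subspace estimate. We also leave open what happens when the rank requirement in Condition 3 fails.

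## Appendix A: Proofs of Proposition 1 and Theorem 1

In all three appendices we drop the subscript $k$ where possible. Write $M=E(X_k|\mathbf V)$ and $\tau=\tau_{kk}$. Points are $x=(t,n,y)$, directions are $v=(v_T,v_N,v_y)$, and $\partial_w$ is the derivative in $t$ along $w$. Identities between functions hold almost everywhere (a.e.).

For a measurable function $g$, define the linear space

$$\mathcal N(g)=\{v:\ g(\cdot+\theta v)=g\text{ a.e., for every }\theta\in R\}.$$

By Fubini's theorem, $g$ is a.e. a function of $\Gamma^Tx$ if and only if $\ker\Gamma^T\subseteq\mathcal N(g)$. Since $\mathbf V$ has a positive density, the central mean subspace of a regression function $g$ is $\mathcal N(g)^\perp$.

**Proof of Proposition 1.** Given $\mathbf V$, the density of $Z$ is proportional to

$$F(z,t,Q,y)=f(y|t+Lz)\,h(|z|^2+|t|^2+Q).\tag{A.1}$$

By (1.1), further conditioning on $\boldsymbol\delta$ does not change it. If $Lb=0$, reflection of $z$ in $b^\perp$ preserves $F$ and changes the sign of $b^Tz$. Hence $\mu=0$. ∎

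Let $G$ be standard normal in $R^{p_1}$, and put $p(y|t)=Ef(y|t+LG)$.

**Lemma A.1.** *The map $g\mapsto Eg(\cdot+LG)$ is injective on bounded measurable functions, modulo null sets. Moreover, $p(y|t)$ is not invariant along any nonzero direction of $t$.*

*Proof.* If the image of $g$ vanishes, further normal smoothing shows that $g$ convolved with a nondegenerate normal density is zero. The Fourier transform of that density has no zeros. Hence the Fourier transform of $g$ vanishes as a distribution, and $g=0$.

If $p$ were invariant along $a\ne0$, apply this to $g(u)=P(Y\le y|U=u+\theta a)-P(Y\le y|U=u)$. The law of $Y$ given $U$ would then depend on only $d-1$ linear forms, contrary to Condition 2. ∎

**Proof of Theorem 1.** Scale $\Sigma$ so that $(Z,T,N)$ is standard normal. Then $N$ is independent of $(Z,T,Y)$, so $\mu$ and $\tau_{kl}$ are free of $Q$. This gives the bounds $d+2$ and $d+1+\mathrm{rank}(\eta_k,\eta_l)$. Completing the square yields

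$$E(e^{a^TZ}|t,y)=e^{|a|^2/2}\,p(y|t+La)/p(y|t).\tag{A.2}$$

For a.e. $(t,y)$, this is finite for all $a$, and hence analytic in $a$. Consequently,

$$\mu=\partial_w\log p,\qquad \tau_{kl}=b_k^Tb_l+\partial_{w_l}\mu_k,\tag{A.3}$$

$$\log E(e^{\theta X_k}|t,n,y)=\frac{\theta^2}{2}(|b|^2-\alpha^Tw)+\int_0^\theta M(t+sw,n,y)\,ds.\tag{A.4}$$

*(i)* By (A.4), a translation in $\mathcal N(M)$ preserves the conditional law of $X_k$. Thus $\mathcal S_k=\mathcal S_{X_k|\mathbf V}\supseteq\widetilde{\mathcal S}_k$. By (A.3), $E(X_kX_l|\mathbf V)$ differs from $M_kM_l+\partial_{w_l}M_k$ by a constant, so $\mathcal S_{kl}\subseteq\mathcal S_k+\mathcal S_l$.

Conversely, $E(X_kX_l|\mathbf V)$ is a polynomial in $n$ with gradient $\eta_kM_l+\eta_lM_k$. A translation that preserves the function preserves this gradient. If $\eta_k$ and $\eta_l$ are independent, it therefore preserves both $M_k$ and $M_l$. The same argument applies when $k=l$ and $\eta_k\ne0$.

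*(ii)* Let $\mathcal A$ be the space of $a=(a_T,a_y)\in R^{d+1}$ for which there is a constant $c(a)$ with $\mu(\cdot+\theta a)=\mu+\theta c(a)$ for every $\theta$. A direction $(a_T,v_N,a_y)$ lies in $\mathcal N(M)$ exactly when $a\in\mathcal A$ and $\eta^Tv_N=-c(a)-\alpha^Ta_T$. Since $\eta\ne0$,

$$r_k=d+2-\dim\mathcal A.\tag{A.5}$$

If $\mathcal A=\{0\}$, then $\mathcal N(M_k)\cap\mathcal N(M_l)$ consists of the vectors $(0,v_N,0)$ with $\eta_k^Tv_N=\eta_l^Tv_N=0$. Part (i) now gives the stated values of $\tilde r_k$ and $r_{kl}$.

To prove openness, let $f_j\to f$. Then $p_j\to p$ and $\mu_jp_j\to\mu p$ in $L^1(P_T\times dy)$, so $\mu_j\to\mu$ locally in measure. Suppose each $\mathcal A_j$ contains a unit vector $a_j$, and pass to a subsequence with $a_j\to a$. The constants $\theta c_j(a_j)$ converge locally in measure to $\mu(\cdot+\theta a)-\mu$. Hence $a\in\mathcal A$, and the set where $\mathcal A\ne\{0\}$ is closed.

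To prove density, let $\bar f$ be $f$ conditioned on $|y|\le A$. Let $f_0$ be a density that is positive precisely outside $[-A,A+1]$. For $0<\epsilon<1/3$, put $\omega(u)=\epsilon(1+e^{-|u|^2/2})$ and

$$f^*(y|u)=\{1-\epsilon-\omega(u)\}\bar f(y|u)+\omega(u)1_{(A,A+1]}(y)+\epsilon f_0(y).$$

This satisfies Condition 2, because $\omega$ has no direction of invariance. Also, $f^*\to f$ as $A\to\infty$ and $\epsilon\to0$.

For $y>A+1$, we have $\mu^*=0$. On the strip $A<y<A+1$,

$$\mu^*=\partial_w\log\big[1+|I+LL^T|^{-1/2}\exp\{-t^T(I+LL^T)^{-1}t/2\}\big],$$

which is nonzero a.e. and tends to zero as $|t|\to\infty$. Suppose $0\ne a\in\mathcal A^*$, with its sign chosen so that $a_y\ge0$. For a.e. point $x$ of the strip, $\mu^*(x)+jc(a)=\mu^*(x+ja)\to0$ as the integer $j\to\infty$. This forces $\mu^*(x)=0$, a contradiction.

*(iii)* By (A.5), $r_k=1$ means that $\mu=\beta_0+\beta^Tt+\beta_1y$ for some constants. In that case (A.3) gives

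$$p(y|t+\theta w)=p(y|t)\exp\{\theta\mu(t,y)+\theta^2\beta^Tw/2\}.$$

Integrating over $y$ shows that $\mu(T,Y)$ is centered normal and independent of $T$. If $\beta_1=0$, it follows that $\mu=0$, which contradicts Lemma A.1. Hence $Y\mid T\sim N(c+a^TT,\sigma_0^2)$ for some $c,a,\sigma_0$. The two bounded functions

$$u\mapsto E(e^{isY}|U=u),\qquad u\mapsto\exp\{is(c+a^Tu)-s^2(\sigma_0^2-|L^Ta|^2)/2\}$$

have the same image under the map in Lemma A.1, so they coincide. Thus the regression is normal linear. The converse follows from joint normality.

Finally, let $d=1$ and $Y=\phi(U)+\sigma\varepsilon$, and put $\ell=LL^T>0$. Take $a\in\mathcal A$. By (A.2)–(A.3), moving $(t,y)$ by $\theta a$ translates the conditional law of $U$ by $\theta a_0$, where $a_0=a_T+\ell c(a)/w$. The derivative in $u$ of its log density is

$$-(u-t)/\ell+\{y-\phi(u)\}\phi'(u)/\sigma^2.$$

This function of $(u,t,y)$ must therefore be invariant along $(a_0,a_T,a_y)$. Comparing coefficients of $y$ gives $a_0=0$, because $\phi'$ is not constant. Then $a_T/\ell+a_y\phi'(u)/\sigma^2=0$ for all $u$, so $a=0$. By (A.5), $r_k=3$. ∎

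## Appendix B: Proof of Theorem 2

The proof uses four lemmas, all under Conditions 1–3.

**Lemma B.1.** *If $\mathcal N(M)$ contains a vector with $v_N\ne0$, then $\mu$ is free of $Q$. If $\mathcal N(\tau)$ contains such a vector, then $\tau$ is free of $Q$.*

*Proof.* Regard $\mu$ as a function of $(t,n,y)$. We have $\mu(\cdot+\theta v)=\mu-\theta c$, where $c=\alpha^Tv_T+\eta^Tv_N$. Since $\mu$ is even in $n$, the same identity, with the same $c$, holds for $(v_T,-v_N,v_y)$. Subtracting the two directions gives $(0,v_N,0)\in\mathcal N(\mu)$. Rotational invariance extends this to every direction of $n$. For $\tau$, take $c=0$. ∎

With $F$ as in (A.1), put

$$\xi=b^Tz-w^Tt,\qquad\gamma=|b|^2+|w|^2,\qquad D_j(t,Q,y)=\int\xi^jF\,dz\quad(j=0,1,2).$$

Condition 1 implies that, for a.e. $y$, the $D_j$ are locally integrable on $R^d\times(0,\infty)$. Writing $\nu=\mu-w^Tt$, we have

$$D_0>0,\qquad D_1=\nu D_0,\qquad D_2=(\nu^2+\tau)D_0.$$

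Also $\tau>0$, since $Z$ has a conditional density and $b\ne0$.

The next identities involve neither $f$ nor $h$ explicitly. They are in the spirit of the Stein identities for spherical laws with a residual vector (Cellier, Fourdrinier and Robert (1989)).

**Lemma B.2.** *For a.e. $y$, in the sense of distributions in $(t,Q)$,*

$$\partial_wD_0+2\partial_QD_1=0,\qquad \gamma D_0+\partial_wD_1+2\partial_QD_2=0.\tag{B.1}$$

*Proof.* The flow

$$(z,t,Q)\mapsto(z+\theta b,\ t-\theta w,\ Q-2\theta\xi-\theta^2\gamma)$$

preserves $t+Lz$, $|z|^2+|t|^2+Q$, and Lebesgue measure. Its generator is $\mathcal L=b^T\nabla_z-\partial_w-2\xi\partial_Q$. Hence $\int F\,\mathcal Lg\,dz\,dt\,dQ=0$ for every smooth $g$ with compact support in $\{Q>0\}$.

Take $g=\xi^j\varphi(t,Q)\chi(z/A)$ for $j=0,1$. Here $\varphi$ is a test function and $\chi$ is a smooth cutoff equal to one near zero. Let $A\to\infty$, using dominated convergence and $\mathcal L\xi=\gamma$. This gives (B.1). ∎

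**Lemma B.3.** *If $D_0=c(t,y)e^{-\lambda(t,y)Q}$, then $\mathbf X$ is normal.*

*Proof.* Integrability gives $\lambda>0$, and $N\mid(T,Y)$ is centered normal with covariance $I_m/(2\lambda)$. Thus $N_1$ is a scale mixture of normals. The characteristic function of a spherical vector is determined by that of one coordinate. Therefore $(Z,T,N)$ is a normal scale mixture, with some mixing variable $R>0$. Substitution in (A.1) gives

$$D_0(t,Q,y)=\int e^{-Q/(2\rho)}\,\Pi_{t,y}(d\rho).\tag{B.2}$$

Because $f>0$, the measure $\Pi_{t,y}$ has a positive density with respect to the law of $R$. By uniqueness of Laplace transforms, $\Pi_{t,y}$ is concentrated at one point. Hence $R$ is constant. ∎

**Lemma B.4.** *If both $\mu$ and $\tau$ are free of $Q$, then $\mathbf X$ is normal.*

*Proof.* Fix $y$ outside a null set. For $\chi\in C_c^\infty(0,\infty)$, define $A_\chi(t)=\int D_0(t,Q,y)\chi(Q)\,dQ$. By (B.1),

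$$\partial_wA_\chi=2\nu A_{\chi'},\qquad \partial_w(\nu A_\chi)=2(\nu^2+\tau)A_{\chi'}-\gamma A_\chi.\tag{B.3}$$

The right-hand sides are locally integrable. If $w\ne0$, it follows that $A_\chi$ and $\nu A_\chi$ have locally absolutely continuous versions on a.e. line parallel to $w$.

Fix a nonnegative test function $\omega\not\equiv0$, and differentiate the identity

$$A_\chi\cdot(\nu A_\omega)-A_\omega\cdot(\nu A_\chi)=0$$

along these lines, using (B.3). The terms in $\nu^2$ and $\gamma$ cancel, leaving

$$2\tau\,(A_\chi A_{\omega'}-A_\omega A_{\chi'})=0.$$

If $w=0$, the right-hand sides in (B.3) vanish, and the same algebra gives the same conclusion.

Since $\tau>0$ and $A_\omega>0$, we obtain $A_{\chi'}=\lambda A_\chi$, where $\lambda=A_{\omega'}/A_\omega$ does not depend on $\chi$. Using a countable dense family of test functions, we conclude that $\partial_QD_0=-\lambda D_0$ as a distribution in $Q$, for a.e. $(t,y)$. Lemma B.3 now applies. ∎

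**Proof of Theorem 2.** *(i)* Suppose that $r_k<m$ and $\tilde r_k<m$. By counting dimensions, $\mathcal N(M)$ and $\mathcal N(M^2+\tau)$ each contain a nonzero vector of the form $(0,v_N,0)$. The first fact and Lemma B.1 show that $\mu$ is free of $Q$.

Let $v=(0,v_N,0)$ be the second vector. Since $\tau\ge0$, for a.e. $x$ and all integers $j$,

$$\{M(x)+j\eta^Tv_N\}^2\le(M^2+\tau)(x+jv)=(M^2+\tau)(x).$$

Hence $\eta^Tv_N=0$. It follows that $v\in\mathcal N(M)$, and so $v\in\mathcal N(\tau)$. Lemmas B.1 and B.4 make $\mathbf X$ normal, a contradiction.

*(ii)* The orthogonal complement of $\mathcal S_k+\widetilde{\mathcal S}_k$ is $\mathcal N(M)\cap\mathcal N(\tau)$. Let $v$ belong to it. Lemmas B.1 and B.4 give $v_N=0$, so it remains to prove $v_T=0$.

Monotonicity gives $\int_s^\infty|h'|\le h(s)$. Hence, for a.e. $(t,y)$, each $D_j$ is locally absolutely continuous in $Q$, and its derivative is obtained by replacing $h$ with $h'$. For a.e. $y$, these derivatives are locally integrable in $(t,Q)$. In particular,

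$$\Lambda:=\frac{\partial_QD_0}{D_0}=E\Big\{\frac{h'}{h}(|Z|^2+|t|^2+Q)\,\Big|\,t,Q,y\Big\}\le0.\tag{B.4}$$

By (B.1), $\partial_wD_0$ and $\partial_wD_1$ are also locally integrable. We may therefore apply the quotient rule to $\nu=D_1/D_0$ a.e., using absolutely continuous versions on lines. Subtract $\nu$ times the first equation in (B.1) from the second, and divide by $D_0$. This gives

$$\gamma+\partial_w\nu+2\nu\,\partial_Q\nu+2\partial_Q\tau+2\tau\Lambda=0.\tag{B.5}$$

Translation by $jv$ preserves $\tau$ and changes $\nu$ to $\nu-j\kappa$, where $\kappa=(\alpha+w)^Tv_T$. It thus preserves, a.e., the three derivatives in (B.5). For a.e. $x$ and all integers $j$, it follows that

$$\Lambda(x+jv)=\Lambda(x)+j\kappa\,\partial_Q\nu(x)/\tau(x).$$

The left side is nonpositive for both signs of $j$, so the coefficient of $j$ vanishes.

Suppose $v_T\ne0$. Then $|t+jv_T|\to\infty$, and (B.4) gives

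$$\Lambda(x)=\lim_{j\to\infty}\Lambda(x+jv)=\lim_{s\to\infty}h'(s)/h(s).$$

Thus $\Lambda$ is a constant, necessarily finite, and $D_0$ is exponential in $Q$. By Lemma B.3, $\mathbf X$ is normal, again a contradiction. ∎

## Appendix C: Proofs of Theorems 3 and 4

Conditions 1–4 and $w\ne0$ are in force. For a.e. $(t,y)$, the integrals defining $\psi$ converge absolutely for all $\rho>0$, as integration over $y$ shows. Hence $\psi$ is real analytic in $\rho$. Also, $E(\zeta|R,\mathbf V)=\psi(R,T,Y)$.

**Lemma C.1.** *The function $\psi(\cdot,t,y)$ is nonconstant for a set of $(t,y)$ of positive measure.*

*Proof.* Otherwise $\psi=\psi_0(t,y)$. Put $p_\rho(y|t)=Ef(y|t+\rho^{1/2}LG)$. Then

$$\int|\psi_0(t,y)|\,p_\rho(y|t)\,dy\le\rho^{1/2}|b|.$$

As $\rho\to0$, continuity of translations gives $p_\rho\to f$ locally in $L^1$. Fatou's lemma along a subsequence, together with $f>0$, yields $\psi_0=0$. At $\rho=1$, (A.3) then gives $\partial_w\log p=0$. This contradicts Lemma A.1. ∎

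**Proof of Theorem 3.** If $\mu$ were free of $Q$, then, in the notation of (B.2),

$$\int\{\psi(\rho,t,y)-\mu(t,y)\}e^{-Q/(2\rho)}\Pi_{t,y}(d\rho)=0\qquad(Q>0).$$

Uniqueness of Laplace transforms would give $\psi=\mu$ on a set of $\rho$ of positive Lebesgue measure. By analyticity, this contradicts Lemma C.1. Thus $\mu$ is not free of $Q$. By Lemma B.1, every $v\in\mathcal N(M)$ has $v_N=0$, and so $r_k\ge m$.

Now suppose that $\epsilon(a)=\sup_{s\ge a}s^{1/2}|h'(s)/h(s)|\to0$. Differentiating as in (B.4), we get

$$|\partial_Q\mu|=\Big|E\Big\{(\zeta-\mu)\frac{h'}{h}(|Z|^2+|t|^2+Q)\,\Big|\,t,Q,y\Big\}\Big|\le\epsilon(|t|^2)\Big(|b|+\frac{|\mu|}{|t|}\Big).$$

Let $v=(v_T,0,v_y)\in\mathcal N(M)$. Along $x+jv$, the function $\mu$ changes linearly in $j$, while $\partial_Q\mu$ is unchanged. If $v_T\ne0$, the displayed bound tends to zero, so $\partial_Q\mu=0$. If $v_T=0$ and $v_y\ne0$, then $\mu$ is free of $y$, so $\mu=E(\zeta|T,N)=0$. In both cases $\mu$ is free of $Q$, which was excluded. Hence $v=0$ and $r_k=q$.

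The $t$ distribution satisfies Condition 4 and has $h'(s)/h(s)=O(1/s)$. The case $w_k=0$ is covered by Proposition 1. ∎

For $a=1,2$, let $e_a(j)$ be the infimum of $E|\psi(R,T,Y)-\hat\psi|^a$ over functions $\hat\psi$ of $(T,Y,N_1,\ldots,N_j)$. This does not depend on $m\ge j$. The next lemma is a small-noise calculation of the type studied by Wu and Verdú (2011).

**Lemma C.2.** *We have $0<K<\infty$, $je_2(j)\to K$, and $\liminf j^{1/2}e_1(j)>0$.*

*Proof.* Lemma C.1 and analyticity give $K>0$. Put $\vartheta=\log R$ and $\Psi(s)=\psi(e^s,T,Y)$, so that $K=2E\Psi'(\vartheta)^2$. Given $(T,Y)$, a sufficient statistic for $\vartheta$ is

$$S=\log\Big(j^{-1}\sum_{i\le j}N_i^2\Big)=\vartheta+\epsilon_j.$$

Here $\epsilon_j\sim\log(\chi_j^2/j)$ is independent of $(R,T,Y)$. The density $g_j$ of $j^{1/2}\epsilon_j$ converges locally uniformly to the $N(0,2)$ density $g$, by Stirling's formula. Also $jE\epsilon_j^2\to2$, so the variables $j\epsilon_j^2$ are uniformly integrable.

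*Lower bounds.* Let $\varpi$ be the density of $\vartheta$ given $(T,Y)$. For each $A>0$,

$$j^{a/2}e_a(j)\ge E\int\inf_c\int_{-A}^A\Big|j^{1/2}\{\Psi(s-j^{-1/2}u)-\Psi(s)\}-c\Big|^a\varpi(s-j^{-1/2}u)g_j(u)\,du\,ds.$$

At a Lebesgue point $s$ of $\varpi$, the shifted density converges to $\varpi(s)$ in $L^1[-A,A]$. The scaled difference converges uniformly to $-u\Psi'(s)$. By symmetry of $g$, the inner infimum therefore tends to

$$\varpi(s)\,|\Psi'(s)|^a\int_{-A}^A|u|^ag(u)\,du.$$

Fatou's lemma, followed by $A\to\infty$, gives both lower bounds.

*Upper bound.* Put $G=R^{-1/2}Z$, which is standard normal and independent of $R$. Let $E_0$ denote expectation given $(R,T,Y)$. Let $E_u$ denote expectation under that conditional law tilted by $\exp\{(1-e^{-u})|G|^2/2\}$. Then

$$\Psi(\vartheta+u)=R^{1/2}E_u(b^TG),\qquad \Psi'(\vartheta+u)=\tfrac12R^{1/2}e^{-u}\,\mathrm{cov}_u(b^TG,|G|^2).$$

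Choose $u_0>0$ so that $|1-e^{-u}|\le1/20$ for $|u|\le u_0$, and put $H=E_0e^{|G|^2/20}$. For these $u$, Jensen's inequality gives

$$E_u|G|^3\le E_0(|G|^3e^{|G|^2/40})\,E_0e^{|G|^2/40}\le c_1H^2.$$

Hence $\sup_{|u|\le u_0}|\Psi'(\vartheta+u)|\le c_2R^{1/2}H^2$. This bound is square integrable, because $E(H^4|R)\le Ee^{|G|^2/5}<\infty$. Thus $K<\infty$. Moreover, $u^{-2}E\{\Psi(\vartheta+u)-\Psi(\vartheta)\}^2$ is bounded for $0<|u|\le u_0$ and tends to $K/2$ as $u\to0$. Independence and uniform integrability now give

$$jE\big[\{\Psi(S)-\Psi(\vartheta)\}^2;\ |\epsilon_j|\le u_0\big]\to K.$$

Let $[\,\cdot\,]_j$ denote truncation at $\pm je^{S/2}$, and take $\hat\psi=[\Psi(S)]_j$. Truncation is a contraction. The event $|\epsilon_j|>u_0$ contributes at most $4j^2E(R)E(e^{\epsilon_j};|\epsilon_j|>u_0)$ to $E\{\hat\psi-[\Psi(\vartheta)]_j\}^2$, and this is exponentially small. Finally,

$$E\{[\Psi(\vartheta)]_j-\Psi(\vartheta)\}^2\le j^{-2}E\{\Psi(\vartheta)^4e^{-S}\}\le3|b|^4j^{-2}E(R)E(e^{-\epsilon_j})=O(j^{-2}).$$

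The triangle inequality in $L^2$ gives $\limsup je_2(j)\le K$. ∎

**Proof of Theorem 4.** *(i)* Let $J\subseteq R^m$ be a subspace of dimension $j$ containing $\eta$, with projection $P_J$. By (2.1) and rotational invariance,

$$E\,\mathrm{var}(X_k|T,Y,P_JN)=E\{\zeta-\psi(R,T,Y)\}^2+e_2(j).$$

Every reduction of rank at most $r$ is a function of $(T,Y,P_JN)$ for some such $J$ with $j=\min(r+1,m)$. Conversely, $j=r-d-1$ gives a reduction of rank $r$ when $d+2\le r\le q$. The quantity minimized in $\Delta(r)$ equals $E\,\mathrm{var}(X_k|\Gamma^T\mathbf V)-E\,\mathrm{var}(X_k|\mathbf V)$. Therefore

$$e_2\{\min(r+1,m)\}-e_2(m)\le\Delta(r)\le e_2(r-d-1)-e_2(m).$$

Lemma C.2 gives the expansion and its uniformity.

*(ii)* Let $\mathcal G=\sigma(\Gamma^T\mathbf V)$ and $D=M-E(M|\mathcal G)$. By (1.1),

$$\mathrm{bias}(\Gamma,\pi)=E\left[\frac{E\{(\pi-\tfrac12)D\mid\mathcal G\}}{E(\pi|\mathcal G)}\right].$$

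Its absolute value is at most $E|D|$ when $1/4\le\pi\le3/4$. The admissible choice

$$\pi=\tfrac12+\tfrac18\{\mathrm{sgn}\,D-E(\mathrm{sgn}\,D\mid\mathcal G)\}$$

gives bias $E|D|/4$. It therefore suffices to show that $\inf_\Gamma E|D|\asymp r^{-1/2}$.

The upper bound follows from $\inf_\Gamma E|D|\le\Delta(r)^{1/2}$. For the lower bound, note that $D=\mu-\hat\psi$, where

$$\hat\psi=E(X_k|\mathcal G)-EX_k-\alpha^TT-\eta^TN$$

is a function of $(T,Y,P_JN)$ with $\dim J=r+1$. Since $E\{\mu-\psi(R,T,Y)\}^2=e_2(m)$,

$$E|D|\ge e_1(r+1)-e_2(m)^{1/2}.$$

Lemma C.2 and $r/m\to0$ complete the proof. ∎
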